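# Gradient Descent Attains the Optimal Denoising Rate of One-Layer Transformers on Multi-Token GMMs

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Min and Vidal (2026) gave a convergence guarantee for a one-layer softmax transformer trained on the population DDPM loss. Each data point has $P$ tokens in $\mathbb R^d$, drawn from $K$ out of $M$ Gaussian components. For excess risk $\epsilon$, their theorem requires at least order $M\epsilon^{-1}\log d$ tokens, dimension $\epsilon^{-1}\log(1/\epsilon)$, and $M/\epsilon+M^4$ iterations.

We show that, for small $\epsilon$, the same algorithm needs only $K/\epsilon$ tokens and dimension $O(\epsilon^{-1/2}\log(1/\epsilon))$. For $2\le K<M$ we prove matching lower bounds that hold for all weights. We also determine the order of the excess risk along the trajectory. With growing step sizes, $O(\log(1/\epsilon))$ iterations suffice. With minibatches, $O(\log^2(1/\epsilon))$ training examples suffice.

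## 1 Introduction

A denoising diffusion probabilistic model (DDPM; Ho et al., 2020) is trained to predict the noise added to its input, often with a transformer as the predictor (Peebles & Xie, 2023). Li, Min and Vidal (2026), henceforth LMV, introduced the multi-token Gaussian mixture (MTGM) to study this training problem. They identified *mean denoising*, in which attention averages the tokens that share the query's pattern. They also gave sufficient conditions for gradient descent to approach the Bayes risk. Their conditions come without lower bounds and assume exact gradients. This leaves two questions.

> **(Q1)** How many tokens and dimensions does this transformer need, and does gradient descent need more?

> **(Q2)** How few iterations and training examples are enough?

Table 1 summarizes our answers.

| | Tokens | Dimension | Iterations | Gradient |
|---|---|---|---|---|
| LMV | $\nu_{\min}^{-1}\epsilon^{-1}\log d$ | $\epsilon^{-1}\log\frac1\epsilon$ | $\nu_{\min}^{-1}\epsilon^{-1}+\nu_{\min}^{-4}$ | exact |
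| Here, constant step | $K/\epsilon$ | $\epsilon^{-1/2}\log\frac1\epsilon$ | $M/\epsilon$ | exact or minibatch |
| Here, growing step | $K/\epsilon$ | $\epsilon^{-1/2}\log\frac1\epsilon$ | $\log(M/\epsilon)$ | exact or minibatch |
| Lower bound | $K/\epsilon$ | $\epsilon^{-1/2}\log\frac1\epsilon$ | | |

*Table 1. Requirements as $\epsilon\to0$. Here $\nu_{\min}\le1/M$ is the frequency of the rarest pattern. The dimension entries and the growing-step count omit factors independent of $\epsilon$.*

### 1.1 Main Contributions

1. **A sharp convergence theorem.** After a burn-in independent of $\epsilon$, the excess risk is of order $M/\tau$, where $\tau$ is the sum of the step sizes. Neither this rate nor the token requirement $K/\epsilon$ depends on the pattern frequencies.

2. **Matching lower bounds.** For a fixed data model with $2\le K<M$ and $P\le\mathrm{poly}(d)$, the best excess risk of the architecture is $\Theta(1/P+\log^2d/d^2)$. Gradient descent attains it.

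3. **Logarithmic training cost.** The theorem permits geometrically growing steps and extends to minibatch training.

### 1.2 Related Work

**Attention as a denoiser.** LMV is the closest work. The model, the oracle comparison and the mean denoising picture are theirs. Smart et al. (2025, 2026) and Rosu et al. (2025) construct attention layers that denoise in context.

Gabet et al. (2026) study infinite prompts. They decompose attention on a Gaussian mixture into a gate and a linear term, and give exact two-head denoisers whose training they examine numerically. A finite-prompt version of that linear term drives our dimension lower bound. We know of no improvement of LMV's training guarantee.

**Optimization of transformers.** Huang et al. (2023) track same-feature and cross-feature logits for orthogonal features in in-context regression. Our reduced dynamics is of that kind. Maulen-Soto et al. (2025) analyze clustering with linear attention heads.

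Growing steps are a known way to accelerate separable classification (Nacson et al., 2019; Axiotis & Sviridenko, 2023; Kale et al., 2026), and we borrow that idea. Identity-like attention initialization appears in Trockman and Kolter (2023). Our potential function is related to the sums of ordered coordinates used for consensus systems by Hendrickx and Tsitsiklis (2011).

## 2 Problem Formulation

**Data distribution.** Let $M\ge2$ and $\mu_k=\sqrt d\,e_k$ for orthonormal $e_1,\dots,e_M\in\mathbb R^d$. This is the normalization used in LMV's proofs. Let $\tilde\pi$ be a positive probability vector on $[M]$.

**Definition 1 (MTGM).** Draw a uniform $K$-subset $Z\subseteq[M]$, and put $\pi_k(Z)=\tilde\pi_k1\{k\in Z\}/\sum_{j\in Z}\tilde\pi_j$. Given $Z$, draw independent labels $Y_i\sim\pi(Z)$ and tokens $x_i\sim\mathcal N(\mu_{Y_i},\rho^2I)$. The data point is $X^0=[x_1,\dots,x_P]$.

Write $\nu_u=\Pr(Y_1=u)$ and $\delta=\min_k\tilde\pi_k/\max_k\tilde\pi_k$.

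**Learning model.** With $\Psi=(W,v_1,\dots,v_T)$ and a columnwise softmax,
$$f(\Psi;X,t)=v_t\big(X-X\,\mathrm{softmax}(X^\top WX/d)\big).$$

**Training objective and algorithm.** Let $X^t=\sqrt{\bar\alpha_t}X^0+\sqrt{1-\bar\alpha_t}\,\mathbf E$, where $\mathbf E$ is standard Gaussian and $\bar\alpha_t\in[\alpha_-,\alpha_+]\subset(0,1)$. With $t$ uniform on $[T]$, the loss is
$$L(\Psi)=\mathbb E\|f(\Psi;X^t,t)-\mathbf E\|_F^2/(2dP).$$
We run
$$W^{(s+1)}=W^{(s)}-\eta_s\nabla_WL,\qquad v_t^{(s+1)}=v_t^{(s)}-\eta\,\partial_{v_t}L,\tag{1}$$
and call $\tau_s=\sum_{j<s}\eta_j$ the *training time*.

We start from any $|v_t^{(0)}|\le1$. LMV's $\mathcal N(0,1/d)$ initialization satisfies this with probability at least $1-2Te^{-d/2}$. We take $W^{(0)}=\lambda_0I$ with
$$\lambda_0\in\{0,\Lambda+1\},\qquad \Lambda=\alpha_-^{-1}\log(5/\delta).$$
LMV's algorithm is the case $\lambda_0=0$, $\eta_s=\eta$.

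**Score matching.** If $\mathsf p_t$ is the density of $X^t$, the error of a score estimate $\hat s$ is
$$\mathcal E(\hat s)=\mathbb E\|\hat s(X^t,t)-\nabla\log\mathsf p_t(X^t)\|_F^2/(2dP).$$

Constants $c,C,c_0,C_0$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\rho,\alpha_-,\alpha_+$.

## 3 Main Theoretical Results

**Definition 2.** The Bayes risk $R_{\rm Bayes}$ is the loss of the predictor $\mathbb E[\mathbf E\mid X^t,t]$. The *burn-in scale* is
$$\Gamma=KT(2/\delta)^m\log(4M),$$
where $m=1$ if $\lambda_0>0$ or $K\le2$, and $m=\min\{M,1/\delta\}$ otherwise.

**Theorem 1 (Convergence).** There are $c_0,C_0>0$ such that the following holds. Let $0<\epsilon\le\Gamma^{-C_0}$, and assume

- (i) $d\ge\Gamma^{C_0}\big(\epsilon^{-1/2}\log(1/\epsilon)+M^2\log^3P\big)$;
- (ii) $P\ge K/\epsilon$;
- (iii) $0<\eta\le c_0$ and $\eta\le\eta_s\le\eta\max\{1,\Gamma^{-C_0}\tau_s\}$.

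Then every iterate of (1) with $\Gamma^{C_0}M\le\tau_s\le2M/\epsilon$ satisfies
$$L(\Psi^{(s)})-R_{\rm Bayes}\le CM/\tau_s.$$
If $K\ge2$, it also satisfies $L(\Psi^{(s)})-R_{\rm Bayes}\ge cM/\tau_s$.

**Number of tokens.** Condition (ii) involves only the number of patterns in one data point. It saves a factor $\log d/(K\nu_{\min})\ge(M/K)\log d$ over LMV.

**Number of iterations.** It is enough to reach training time $M/\epsilon$.

**Corollary 1.** Under the conditions of Theorem 1, $L(\Psi^{(S)})\le R_{\rm Bayes}+C\epsilon$ holds

- (a) at $S=\lceil M/(\eta\epsilon)\rceil$, for the constant step $\eta_s=\eta$;
- (b) at some $S\le C\eta^{-1}\Gamma^{C_0}\log(M/\epsilon)$, for the largest steps allowed by (iii).

In both cases $\hat s=-f(\Psi^{(S)};\cdot,t)/\sqrt{1-\bar\alpha_t}$ has $\mathcal E(\hat s)\le C\epsilon$.

**Number of examples.** Exact gradients are not needed.

**Theorem 2 (Minibatch training).** In Theorem 1 take $\eta=c_0$. At each step, replace $L$ in (1) by its empirical version on $N=\lceil\Gamma^{C_0}M^2\log P\rceil$ fresh pairs $(X^0,\mathbf E)$, each used at all $T$ levels. With probability at least $1-\epsilon$, the conclusions of Theorem 1 and Corollary 1 hold for the population loss.

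For a fixed data model and schedule, $P=\lceil K/\epsilon\rceil$ and growing steps therefore use $NS=O(\log^2(1/\epsilon))$ examples.

**Optimality.** The next bounds hold however the weights are chosen.

**Theorem 3 (Lower bounds).**

- (a) If $d\ge C\log(MP)$ and $P\ge K/\delta$, every $\Psi$ has $L(\Psi)-R_{\rm Bayes}\ge cK/P$.
- (b) Fix $2\le K<M$, $\tilde\pi$, $\rho$, the schedule, and $A>0$. There is $c'>0$ such that, for all large $d$ and all $P\le d^A$, every $\Psi$ has $L(\Psi)-R_{\rm Bayes}\ge c'\log^2d/d^2$.

**Corollary 2.** In the setting of Theorem 3(b), for large $d$ and $P$,
$$\inf_\Psi L(\Psi)-R_{\rm Bayes}=\Theta\Big(\frac1P+\frac{\log^2d}{d^2}\Big).$$
LMV's algorithm attains this order.

## 4 In-Depth Analysis of the Training Dynamics

### 4.1 How Fast Is Each Pattern Learned?

Put $\sigma_t^2=1-\bar\alpha_t+\rho^2\bar\alpha_t$ and $v_t^*=\sqrt{1-\bar\alpha_t}/\sigma_t^2$. An oracle that knows the labels predicts $v_t^*(x_i^t-\sqrt{\bar\alpha_t}\mu_{Y_i})$. Call its loss $R_{\rm oracle}$.

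Take token 1 as the query and let $u=Y_1$. Let $p_k$ be its total attention to pattern $k$. Then $r=1-p_u$ is the attention it gives to wrong patterns.

**Proposition 1.** For $K\ge2$, the iterates covered by Theorem 1 satisfy
$$\mathbb E[r^2\mid Y_1=u]\asymp\frac1{\nu_u\tau_s}\quad\text{for every }u,\qquad \frac1T\sum_t(v_t^{(s)}-v_t^*)^2\lesssim\frac M{\tau_s}.$$

A rare pattern is learned slowly, but its weight in the loss is small by the same factor. This is why the frequencies disappear from the rate.

### 4.2 Why Can a Wrong Pattern Not Capture the Attention?

Let $z_k=e_k^\top We_u$ and $Q=\sum_{k\ne u}p_k^2$. Up to summable errors, $z$ moves along a nonnegative combination of vectors $g=\sum_kg_ke_k$ with
$$g_u=p_u(r^2+Q),\qquad g_k=p_k(Q-p_k-p_ur)\quad(k\ne u).\tag{2}$$

Under imbalance $g_k$ can be positive. A wrong logit might then grow until $p_u$, and hence the useful gradient $g_u$, is tiny. To rule this out, split $[M]\setminus\{u\}$ into $\mathcal A$ and $\mathcal B$. Substituting $p_k=p_k(r+p_u)$ inside the bracket in (2) gives
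$$\sum_{k\in\mathcal A}g_k=\sum_{k\in\mathcal A,\,j\in\mathcal B}p_jp_k(p_j-p_k)-p_u\sum_{k\in\mathcal A}p_k(r+p_k).\tag{3}$$
So a group of logits far above the rest cannot gain in total. Moreover, a large group above $z_u$ gains more slowly, per member, than $z_u$ does. Lemma 3 combines these facts in one potential.

### 4.3 Proof Idea, Technical Novelty, and Limitations

**Proof idea.** We compare the gradient of a single query with (2) on a high-probability event. The error shrinks with the current loss, so it is summable up to time $2M/\epsilon$. Because the comparison is pointwise, it also applies to minibatches.

For the lower bounds, attention weights see a key's noise in only one direction. The remaining noise can only be averaged, which costs $K/P$. In that one direction, logits of size $\ell$ create a bias of order $\ell/d$, and separating the patterns requires $\ell$ of order $\log d$.

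**Technical novelty.** The coordinates of $g$ sum to zero, so the cross-pattern logits together move as much as the same-pattern logit. We therefore cannot treat them as negligible, as LMV's Proposition 3 does. We control them through (3) and use none of LMV's lemmas.

**Limitations.** Theorem 1 improves LMV's theorem as $\epsilon\to0$, but does not contain its statement for all parameter values.

- Our range of $\epsilon$ depends on $K$, $T$ and $\log M$ as well as on $\delta$.
- From zero initialization with $K\ge3$, the exponent $m$ is bounded only if $M$ or $1/\delta$ is. The identity initialization removes this restriction.
- Condition (i) has an additive term $M^2\log^3P$.
- Constants depend on the extreme noise levels rather than on the average signal-to-noise ratio.
- We do not track training beyond time $2M/\epsilon$.

The lower bounds concern this architecture only.

## 5 Conclusion

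For small target error, gradient descent needs no more tokens or dimensions, in order, than the architecture itself does. Growing steps make the number of iterations logarithmic. Non-orthogonal patterns, reuse of a fixed training set, and a burn-in uniformly polynomial in $1/\delta$ from zero initialization remain open.

---

Appendix A fixes notation and states four lemmas. Appendix B derives the theorems from them, and Appendix C proves the lemmas.

## A Preliminaries

**Standard facts.** We use Gaussian integration by parts and three tail bounds.

- **(T1)** A sum of independent $[0,1]$-valued variables with total mean $\mu$ is within $\mu/3$ of $\mu$, except with probability $2e^{-\mu/27}$.
- **(T2)** A centered Gaussian vector $X$ has $\|X\|\le(1+x)(\mathbb E\|X\|^2)^{1/2}$, except with probability $e^{-x^2/2}$.
- **(T3)** The singular values of a $d\times n$ standard Gaussian matrix are within $\sqrt n+x$ of $\sqrt d$, except with probability $2e^{-x^2/2}$ (Vershynin, 2010, Corollary 5.35).

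**Constants.** We fix three exponents in the order $C_1,C_2,C_0$. Unnumbered constants do not depend on them. We write $X\lesssim_\Gamma Y$, or $X=O_\Gamma(Y)$, if $|X|\le\Gamma^{C'}Y$, where $C'$ may depend on $C_1,C_2$ but not on $C_0$. Set
$$\lambda=\log(1/\epsilon),\qquad\kappa=\Gamma^{-C_0/4},\qquad\gamma=C\sqrt{\log(MP)/d}.$$
Since $\Gamma\ge2$, any $O_\Gamma(\kappa)$ quantity is below any prescribed constant once $C_0$ is large.

We have $\lambda\le\log P$ and $\log(MP)\le\Gamma\log P$. The hypotheses of Theorem 1 therefore give
$$\gamma M\lambda\le\kappa,\quad \lambda/d\le\kappa\sqrt\epsilon,\quad\lambda\sqrt\epsilon\le\kappa,\quad\min\{d,\delta P/K\}\ge C\log(MP).\tag{4}$$

For $k\in Z$ we have $\delta/K\le\pi_k(Z)\le1/(\delta K)$. Hence $\delta/M\le\nu_u\le1/(\delta M)$. If $n_k$ counts the tokens with label $k$, then
$$\frac1P\sum_i\frac1{n_{Y_i}}=\frac{\#\{k:n_k\ge1\}}P\le\frac KP.\tag{5}$$

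**Reduction to one query.** Drop the index $t$ and put $a=\sqrt{\bar\alpha_t}$. Then $a,\sigma,v^*\asymp1$. Write
$$\xi_i=x_i^t/\sqrt d=ae_{Y_i}+\zeta_i,\qquad \zeta_i\sim\mathcal N(0,\sigma^2I/d).$$
Column $i$ of $\mathbf E/\sqrt d$ equals $v^*\zeta_i+\omega_i$. At a given level, the $\omega_i$ are independent centered Gaussians with covariance at most $I/d$, independent of the labels and of the $\zeta_j$.

Let $q=W\xi_1$, and let $w_i\propto e^{\langle\xi_i,q\rangle}$ be the attention weights. Let $\Sigma$ be the covariance of the $\xi_i$ under $w$. With $u=Y_1$, define
$$p=\sum_kp_ke_k,\quad h=\sum_iw_i\zeta_i,\quad b=a(e_u-p)-h,\quad\mathcal R=vb+(v-v^*)\zeta_1.$$
The rescaled prediction for token 1 is $v(\zeta_1+b)$, and its error is $\mathcal R-\omega_1$. By exchangeability,
$$L-R_{\rm oracle}=\tfrac12\mathbb E\|\mathcal R\|^2,\quad-\nabla_WL=\mathbb E[v\Sigma\mathcal R\,\xi_1^\top],\quad\partial_{v_t}L=\tfrac1T\mathbb E[\langle\zeta_1+b,\mathcal R\rangle\mid t].\tag{6}$$

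The guess $\arg\max_k\langle\xi_1,e_k\rangle$ differs from $Y_1$ with probability at most $Me^{-a^2d/(4\sigma^2)}$. Substituting it into the oracle gives
$$0\le R_{\rm Bayes}-R_{\rm oracle}\le CMe^{-cd}.\tag{7}$$

Let $\Sigma_0=\sum_kp_ke_ke_k^\top-pp^\top$. The vector in (2) is $g=\Sigma_0(e_u-p)$, and $\|g\|_1:=\sum_k|g_k|\le5r^2$.

**Progress measures.** For a fixed $u$ let $y_k=z_k-z_u$. Define
$$\phi_u(Z,t)=\sum_{k\in Z\setminus\{u\}}\frac{\tilde\pi_k}{\tilde\pi_u}e^{\bar\alpha_ty_k},\qquad F_u=\mathbb E\big[\min\{1,\phi_u\}^21\{Y_1=u\}\big],\qquad F=\sum_uF_u.$$
Also let $\Delta=|v-v^*|$, $D=\mathbb E\Delta^2$ and $\beta=r+\Delta+\sqrt\epsilon$.

Call $W=\lambda_0I+V$ *regular* if $\|V\|_F\le\Gamma^{C_2}M\lambda$ and $\|Ve_u\|\le\Gamma^{C_2}\lambda$ for all $u$. Lemmas 1–3 assume the hypotheses of Theorem 1.

**Lemma 1 (One query).** For each $W$ there is an event $\mathcal G$ with $\Pr(\mathcal G^c\mid t,Z,Y_1)\le(MP)^{-10}$. If $W$ is regular and $|v|\le C$, the following hold on $\mathcal G$.

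- (a) $n_k/(P\pi_k(Z))\in[\frac12,2]$ for $k\in Z$, $\ \|\zeta_1\|^2/\sigma^2\in[\frac12,2]$, and $\max_k|\langle\zeta_1,e_k\rangle|\le\gamma$.
- (b) For $j,k\in Z$, the ratio $p_k/p_j$ is within a factor 5 of $(\tilde\pi_k/\tilde\pi_j)e^{\bar\alpha_t(z_k-z_j)}$. So $r/p_u$ is within a factor 5 of $\phi_u$.
- (c) $\|b\|^2\lesssim r^2+1/n_u+\epsilon$ and $|\langle\zeta_1,b\rangle|\le\sigma^2/8$.
- (d) $\langle\mathcal R,e_u\rangle=var+O_\Gamma(\kappa)(\sqrt\epsilon+\Delta)$.
- (e) $\|\Sigma\mathcal R-va^3g\|\lesssim_\Gamma\kappa(\sqrt\epsilon\,\beta+\beta^2/\lambda)$, $\ \|\Sigma\|\lesssim\beta$, and $\|\Sigma\mathcal R\|\lesssim\beta^2$.

Parts (a)–(c) do not involve $v$.

When $|v|\le C$, each integrand in (6) is at most $C(1+\max_i\|\zeta_i\|)^4$ in norm. This has bounded second moment because $\log P\le d$. So $\mathcal G^c$ contributes at most $C(MP)^{-5}\le\kappa\epsilon/M$ to each expectation in (6).

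Write $\mathbb E_u[X]=\mathbb E[X1\{Y_1=u\}1_{\mathcal G}]$. For regular $W$, part (b) gives $r\asymp\min\{1,\phi_u\}$ on $\mathcal G$. Thus
$$\mathbb E_u[1]\asymp\nu_u,\qquad\mathbb E_u[r^2]\asymp F_u,\qquad\mathbb E_u[\Delta^2]\lesssim\nu_uD.\tag{8}$$

For column $u$ at step $s$, put
$$G=\mathbb E_u[v^2a^4g],\qquad\iota_s=2\|W^{(s+1)}e_u-W^{(s)}e_u-\eta_sG\|.$$
We say the first $n$ steps are *controlled* if, for every $u$ and every $s<n$,
$$W^{(s)}\text{ is regular},\qquad\eta_s\|G\|_1\le1,\qquad\textstyle\sum_{j<n}\iota_j\le1.$$

**Lemma 2 (Output weights).** Suppose the first $n$ steps are controlled. For $s\le n$ we have $|v_t^{(s)}|\le C$, and $v_t^{(s)}\ge c$ if $\tau_s\ge CT$. For $s<n$, with $\theta=c\eta/T$,
$$D(s+1)\le(1-2\theta)D(s)+C\theta\,(F(s)+\epsilon).$$

**Lemma 3 (Attention).** There is $\tau_*=\Gamma^CM$ with the following property. If $K\ge2$ and the first $n$ steps are controlled, then $F_u(s)\asymp1/\tau_s$ for all $u$ and all $s\le n$ with $\tau_s\ge\tau_*$.

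For $K=1$, $F_u=0$ identically.

The last lemma concerns arbitrary weights. Let $\bar{\mathbb E}$ denote expectation given $(t,Z,Y,\zeta_1)$. Put
$$\hat w_i=vw_i,\qquad\psi=\sum_{i\ge2}\hat w_i,\qquad\psi'=\sum_{Y_i\ne u}\hat w_i.$$

**Lemma 4 (Arbitrary weights).** Let $C\sqrt{\log(MP)/d}\le\gamma\le c$. Let $\mathcal H$ be the event that $\zeta_1$ satisfies the two bounds in Lemma 1(a). For every $\Psi$ there are random variables $\Upsilon,\varrho\ge0$ such that
$$\sum_{i\ge2}\hat w_i^2\le\Upsilon^2,\qquad\bar{\mathbb E}\Upsilon^2\lesssim\bar{\mathbb E}\|\mathcal R\|^2,\qquad\bar{\mathbb E}\varrho^2\le\tfrac14,$$
and, on $\mathcal H$,
$$|\psi-v^*|+|\psi'|\lesssim\gamma+(1+\varrho)\Upsilon.$$

## B Proof of Main Theorems

### B.1 Proof of Theorem 1 and Proposition 1

Let $\tau_n\le2M/\epsilon$, and suppose the first $n$ steps are controlled. This is vacuous for $n=0$. We show that the first $n+1$ steps are controlled.

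**Step 1: decay up to step $n$.** Lemma 3 gives $F(s)\lesssim M/\tau_s$ when $\tau_s\ge\tau_*$. By (iii), we may enlarge the exponent in $\tau_*$ so that $\tau_{s+1}\le(1+\theta)\tau_s$ in this range. Lemma 2 and $\epsilon\le2M/\tau_s$ then give
$$\tau_{s+1}D(s+1)\le(1-\theta)\tau_sD(s)+C\theta M.$$
Let $s_*$ be the first index in this range. Then $\tau_{s_*}\le2\tau_*$ and $(1-\theta)^{s-s_*}\le\tau_{s_*}/\tau_s$. Hence
$$D(s)\lesssim M/\tau_s+(\tau_*/\tau_s)^2.\tag{9}$$
For $\tau_s<\tau_*$, use $F_u\le\nu_u$ and $D\lesssim1$. In all cases, for $s\le n$,
$$B_u(s):=F_u+\nu_u(D+\epsilon)\le\frac{\Gamma^{C_1}}{M+\tau_s}.\tag{10}$$
This fixes $C_1$. By (8), $\mathbb E_u[\beta^2]\lesssim B_u$ at every regular iterate.

Since $M+\tau_{s+1}\le2(M+\tau_s)$, comparison with integrals gives
$$\sum_{s\le n}\frac{\eta_s}{M+\tau_s}\lesssim\lambda,\qquad\sum_{s\le n}\frac{\eta_s}{\sqrt{M+\tau_s}}\lesssim\sqrt{M/\epsilon}.\tag{11}$$

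**Step 2: $W^{(n)}$ is regular.** For $s<n$, Lemma 1(e) gives $\|\nabla_WL\|_F\lesssim\sum_uB_u$. Also $\|G\|_1\lesssim F_u$. By (10) and (11),
$$\|V^{(n)}\|_F\lesssim\Gamma^{C_1}M\lambda,\qquad\|V^{(n)}e_u\|\le\sum_{s<n}(\eta_s\|G\|_1+\iota_s)\lesssim\Gamma^{C_1}\lambda.$$
This fixes $C_2$.

**Step 3: step $n$ is small.** We have $\eta_n\|G\|_1\le C\eta_nF_u$. If $\eta_n=\eta$, this is at most $Cc_0\le1$. Otherwise (iii) and (10) bound it by $C\Gamma^{C_1-C_0}\le1$.

**Step 4: the errors are summable.** Apply the gradient in (6) to $e_u$, and use $\langle\xi_1,e_u\rangle=a1\{Y_1=u\}+\langle\zeta_1,e_u\rangle$. Lemma 1(a,e) and Cauchy–Schwarz give, for $s\le n$,
$$\frac{\iota_s}{\eta_s}\lesssim_\Gamma\kappa\sqrt{\epsilon\nu_uB_u}+\frac{\kappa B_u}\lambda+\gamma\sum_kB_k+\frac{\kappa\epsilon}M.$$
By (4), (10) and $M+\tau_s\le3M/\epsilon$,
$$\frac{\iota_s}{\eta_s}\lesssim_\Gamma\kappa\left(\sqrt{\frac{\epsilon}{M(M+\tau_s)}}+\frac1{\lambda(M+\tau_s)}\right).\tag{12}$$
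Now (11) gives $\sum_{s\le n}\iota_s=O_\Gamma(\kappa)\le1$. The induction is complete.

**Step 5: the risk.** Let $\Gamma^{C_0}M\le\tau_s\le2M/\epsilon$. Then $\tau_s\ge\tau_*^2/M$, so (9) gives $D\lesssim M/\tau_s$. By (5), (6) and Lemma 1(c),
$$L-R_{\rm Bayes}\le L-R_{\rm oracle}\lesssim F+D+\epsilon\lesssim M/\tau_s.$$

For $K\ge2$, Lemma 1(d), the bound $v_t\ge c$ and Lemma 3 give
$$L-R_{\rm oracle}\ge cF-O_\Gamma(\kappa)(\epsilon+D)\gtrsim M/\tau_s.$$
By (i), the gap (7) is at most $\kappa\epsilon$. So the lower bound also holds with $R_{\rm Bayes}$.

Proposition 1 follows from (8), Lemma 3 and the bound on $D$. ∎

### B.2 Proof of Theorem 2

Let $\hat{\mathbb E}$ average over the batch, the levels and the queries. The empirical gradients are given by (6), with $\hat{\mathbb E}$ in place of $\mathbb E$ and $\mathcal R-\omega_1$ in place of $\mathcal R$.

Lemmas 2 and 3 and Steps 1–4 use only pointwise bounds on $\mathcal G$, the smallness of the $\mathcal G^c$ terms, (5) and (8). We keep $F_u$ and $D$ as defined, and define $G$ with $\hat{\mathbb E}$. It then suffices to check three statements at each step, conditionally on the past.

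**Every query is good.** Each of the $NTP$ events $\mathcal G$ fails with probability at most $(MP)^{-10}$.

**The batch satisfies (8).** By Lemma 1(a), the fraction of queries with label $u$ in an example is within a factor 2 of $\pi_u(Z)$. So we need the batch means of
$$\pi_u(Z)\qquad\text{and}\qquad X_u(Z)=\pi_u(Z)\,\mathbb E_t\min\{1,\phi_u(Z,t)\}^2$$
to be within constant factors of their expectations.

The first variable is at most $M/\delta$ times its mean. The second vanishes if $K=1$. Otherwise, let $k^*\ne u$ maximize $y_k$. For $Z\ni u$ and $Z'\supseteq\{u,k^*\}$,
$$\phi_u(Z,t)\le(K/\delta)\phi_u(Z',t),\qquad \pi_u(Z)\le\delta^{-2}\pi_u(Z').$$
Such a $Z'$ occurs with probability at least $M^{-2}$. Hence $\max X_u\lesssim_\Gamma M^2\,\mathbb EX_u$. By (T1) and the choice of $N$, each comparison fails with probability at most $(MP)^{-10}$.

**The $\omega$ terms are small.** Fix a level and condition on its labels and noisy tokens. The extra term in the $W$-gradient is a centered Gaussian matrix. Since $\|\Sigma\|\lesssim\beta$, its expected squared Frobenius norm is at most $C\hat{\mathbb E}[\beta^2\mid t]/(NP)$. Apply (T2) at each level and average. The resulting Frobenius norm is at most
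$$C\sqrt{\frac{\epsilon\log(MP)}N\sum_uB_u}\ \lesssim_\Gamma\ \kappa\sqrt{\frac\epsilon{M(M+\tau_s)}}.$$
This fits within (12), and it adds at most 1 in total to $\|V\|_F$.

The extra term in $T\partial_{v_t}L$ is a centered Gaussian with variance at most $C/(NPd)$. By (T2) it is at most $\sqrt\epsilon/2$ in absolute value, which the proof of Lemma 2 permits.

There are at most $CMP$ steps, and $N\le2M^2P^2$ and $T\le P$. We have thus used at most $CM^3P^5$ events, each failing with probability at most $(MP)^{-10}$. The total failure probability is at most $1/P\le\epsilon$. Step 5 applies unchanged. ∎

### B.3 Proof of Theorem 3

**Part (a).** Use Lemma 4 with its smallest $\gamma$. Given the labels, $\mathcal H\cap\{\varrho\le1\}$ has probability at least $1/2$. On this event, either $\Upsilon\ge c$ or $\psi-\psi'\ge v^*/2$.

The difference $\psi-\psi'$ is a sum of fewer than $n_u$ of the $\hat w_i$ with $i\ge2$. So Cauchy–Schwarz gives $\Upsilon^2\gtrsim1/n_u$ in either case. By (5),
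$$L-R_{\rm oracle}\gtrsim\mathbb E[1/n_{Y_1}]\ge K(1-e^{-\delta P/K})/P\ge K/(2P).$$
For $d\ge C\log(MP)$, the gap (7) is at most half of the resulting lower bound.

**Part (b).** Suppose the claim fails. Then, along a sequence with $d\to\infty$ and $P\le d^A$, equations (6) and (7) give $\mathbb E\|\mathcal R\|^2=o(\log^2d/d^2)$.

Let $u$ minimize $\tilde\pi_u$. The same estimate holds conditionally on $t=1$, $Y_1=u$ and any fixed $Z\ni u$, since these events have fixed positive probabilities. We work under this conditioning, and write $O_p,o_p$ for orders in probability.

Use Lemma 4 with $\gamma=C\sqrt{\log(Md^A)/d}$. Then $\Pr(\mathcal H)\to1$, and
$$\psi-v^*,\qquad\psi',\qquad\bar{\mathbb E}\psi-v^*\qquad\text{are all }O_p(\gamma).\tag{13}$$

*The logits are small.* From its definition,
$$\mathcal R=a\sum_{i\ge2}\hat w_i(e_u-e_{Y_i})+(\psi-v^*)\zeta_1-\sum_{i\ge2}\hat w_i\zeta_i.\tag{14}$$
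The vector $q$ does not depend on $\zeta_i$ for $i\ge2$. Gaussian integration by parts therefore gives
$$\bar{\mathbb E}\sum_{i\ge2}\hat w_i\zeta_i=\frac{\sigma^2}d\,\bar\psi\,q,\qquad\bar\psi:=\bar{\mathbb E}\sum_{i\ge2}\hat w_i(1-w_i).$$
Since $|\sum_{i\ge2}\hat w_iw_i|\le\Upsilon$, we have $\bar\psi\to v^*$ in probability.

Let $x$ be either $e_k$ with $k\notin Z$, or $\sum_{j\in Z}e_j$. In both cases $x$ is orthogonal to the first sum in (14). Hence
$$\frac{\sigma^2}d\bar\psi\langle q,x\rangle=(\bar{\mathbb E}\psi-v^*)\langle\zeta_1,x\rangle-\langle\bar{\mathbb E}\mathcal R,x\rangle=O_p(\gamma/\sqrt d)+o_p(\log d/d).$$
So $\langle q,x\rangle=o_p(\log d)$.

Given $Y_1=u$, the law of $q$ does not depend on $Z$. Since $K<M$, every $k\ne u$ is missing from some $Z\ni u$. The first choice of $x$ thus gives $\langle q,e_k\rangle=o_p(\log d)$ for all $k\ne u$. The second choice then gives the same for $k=u$.

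*Small logits cannot separate patterns.* Since $K\ge2$, we may fix $k\in Z\setminus\{u\}$. Let $U_j=\sum_{i\ge2,\,Y_i=j}e^{\langle\zeta_i,q\rangle}$. Keep each term of $U_k$ independently with probability $\tilde\pi_u/\tilde\pi_k$. Given $q$, the thinned sum and $U_u$ are exchangeable. So $\Pr(U_k\ge U_u)\ge1/2$.

All the $\hat w_i$ have the same sign. On the event $U_k\ge U_u$, this gives
$$|\psi'|\ge e^{a\langle q,e_k-e_u\rangle}|\psi-\psi'|.$$
Thus $|\psi'|\ge d^{-1/4}$ with probability at least $1/2-o(1)$. This contradicts (13). ∎

### B.4 Proof of Corollaries 1 and 2

The first $S$ with $\tau_S\ge M/\epsilon$ has $\tau_S\le2M/\epsilon$, so Theorem 1 applies to it. For constant steps this is the stated $S$. With the largest steps, $\tau_s$ reaches $\Gamma^{C_0}$ within $\lceil\Gamma^{C_0}/\eta\rceil$ steps and is then multiplied by $1+\eta\Gamma^{-C_0}$ at each step.

The score equals $-\mathbb E[\mathbf E\mid X^t,t]/\sqrt{1-\bar\alpha_t}$. By orthogonality of conditional expectation, $\mathcal E(\hat s)\le(L-R_{\rm Bayes})/(1-\alpha_+)$.

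For Corollary 2, Theorem 3 gives the lower bound. For the upper bound, take $\epsilon=K/P+16\Gamma^{2C_0}\log^2d/d^2$. Then $\Gamma^{C_0}\epsilon^{-1/2}\log(1/\epsilon)\le d/2$. The other requirements of Theorem 1 hold for large $d$ and $P\le d^A$ large. ∎

## C Proof of Key Lemmas

### C.1 Proof of Lemma 1

Let $\Xi_k$ be the matrix whose columns are the $\zeta_i$ with $Y_i=k$, and let $\bar\zeta_k$ be their mean. Define $\mathcal G$ by (a) together with the following bounds, for all $k\in Z$, $j\in[M]$ and $i\ge2$:
$$\|\Xi_k\|^2\le C(1+n_k/d),\qquad\|\bar\zeta_k\|\le C/\sqrt{n_k},\qquad|\langle\bar\zeta_k,e_j\rangle|\le\gamma/\sqrt{n_k},$$
$$\|V\zeta_1\|\le\gamma\|V\|_F,\qquad|\langle\zeta_1,We_u\rangle|\le\gamma\|We_u\|,\qquad|\langle\zeta_i,q\rangle|\le\gamma\|q\|.$$
The probability bound follows from (T1)–(T3), (4) and a union bound. The last inequality uses that $q$ is independent of $\zeta_i$ for $i\ge2$. On $\mathcal G$ we have $1/n_k\le2\epsilon/\delta$.

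**Logits.** We have $q=aWe_u+\lambda_0\zeta_1+V\zeta_1$. Regularity and (4) give $\|q\|\lesssim_\Gamma\lambda$ and
$$a\langle e_k,q\rangle=\bar\alpha_tz_k+O_\Gamma(\kappa),\qquad\langle\zeta_i,q\rangle=\lambda_0\|\zeta_1\|^21\{i=1\}+O_\Gamma(\kappa).\tag{15}$$
Token 1 thus carries an extra factor of at most $\Gamma^C$. This changes the total weight of its class by a relative amount $O_\Gamma(\epsilon)$. Hence
$$p_k/p_j=(n_k/n_j)\,e^{\bar\alpha_t(z_k-z_j)}(1+O_\Gamma(\kappa)),$$
which proves (b).

**Within a class.** For $\vartheta\in[0,1]$, give the tokens of class $k$ probabilities proportional to $e^{\vartheta\langle\zeta_i,q\rangle}$. Let $h_k(\vartheta)$ and $\Sigma_k(\vartheta)$ be the resulting mean and covariance of the $\zeta_i$. By (15), each probability is $O_\Gamma(1/n_k)$. So
$$\|\Sigma_k(\vartheta)\|\lesssim_\Gamma\|\Xi_k\|^2/n_k\lesssim_\Gamma\epsilon+1/d\lesssim\kappa\sqrt\epsilon/\lambda.$$
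We have $h_k(0)=\bar\zeta_k$ and $h_k'(\vartheta)=\Sigma_k(\vartheta)q$. Therefore $h_k:=h_k(1)$ is within $O_\Gamma(\kappa\sqrt\epsilon)$ of $\bar\zeta_k$. It follows that
$$\|h_k\|\lesssim n_k^{-1/2}+\sqrt\epsilon\lesssim_\Gamma\sqrt\epsilon,\qquad\max_j|\langle h_k,e_j\rangle|\lesssim_\Gamma\kappa\sqrt\epsilon.\tag{16}$$

Since $h=\sum_kp_kh_k$, we get $\|h\|\le\|h_u\|+r$. Also $|\langle\zeta_1,b\rangle|\le2\gamma+C\|h\|=O_\Gamma(\kappa)$. This proves (c). Part (d) follows from (16) and (a).

**Between classes.** The law of total covariance gives
$$\Sigma=\sum_kp_k\Sigma_k(1)+\frac12\sum_{j\ne k}p_jp_k\big(a(e_j-e_k)+h_j-h_k\big)^{\otimes2}.$$
Similarly $\Sigma_0=\frac12\sum_{j\ne k}p_jp_k(e_j-e_k)^{\otimes2}$. Since $\sum_{j\ne k}p_jp_k\le2r$,
$$\|\Sigma-a^2\Sigma_0\|\lesssim_\Gamma(r+\kappa)\sqrt\epsilon,\qquad\|\Sigma_0x\|\lesssim r\max_j|\langle x,e_j\rangle|.$$
In particular $\|\Sigma\|\lesssim\beta$. Now write
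$$\Sigma\mathcal R-va^3g=a^2\Sigma_0\big((v-v^*)\zeta_1-vh\big)+(\Sigma-a^2\Sigma_0)\mathcal R.$$
Using $\|\mathcal R\|\lesssim_\Gamma\beta$, the norm of the right side is
$$\lesssim_\Gamma r(\gamma\Delta+\kappa\sqrt\epsilon)+(r+\kappa)\sqrt\epsilon\,\beta.$$
By (4), $\gamma$ and $\sqrt\epsilon$ are at most $\kappa/\lambda$. This gives the first bound in (e). The last bound follows from $\|g\|\le5r^2$ and $\sqrt\epsilon\le\beta$. ∎

### C.2 Proof of Lemma 2

Fix $t$, and put
$$H=\mathbb E[\|\zeta_1+b\|^21_{\mathcal G}\mid t],\qquad H'=\mathbb E[\langle\zeta_1+b,\zeta_1\rangle1_{\mathcal G}\mid t].$$
By Lemma 1(a,c), $H\asymp H'\asymp1$. By (6), $T\partial_{v_t}L=Hv-H'v^*+\mathrm{err}$. As long as $|v|\le C$, we have $|\mathrm{err}|\le\sqrt\epsilon$. The update is therefore the convex combination
$$v^+=(1-\eta H/T)\,v+(\eta H/T)\,\hat v,\qquad\hat v=(H'v^*-\mathrm{err})/H\asymp1.$$

Induction gives $|v|\le C$, and $v\ge c$ once $\eta s\ge CT$. The steps equal $\eta$ until time $\Gamma^{C_0}$, so $\tau_s\ge CT$ implies $\eta s\ge CT$.

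Next, $H-H'=\mathbb E[\langle\zeta_1+b,b\rangle1_{\mathcal G}\mid t]$. Hence
$$(\hat v-v^*)^2\lesssim\mathbb E[\|b\|^21_{\mathcal G}\mid t]+\epsilon.$$
By Lemma 1(c), (5) and (8), the average of the right side over $t$ is at most $C(F+\epsilon)$. Convexity of $v\mapsto(v-v^*)^2$ now gives the recursion for $D$. ∎

### C.3 Proof of Lemma 3

Fix $u$. Let $\chi_s=\sum_{j<s}\eta_jG_u(j)$, which is nondecreasing in $s$. At step $s$, $y_k$ changes by $\eta_s(G_k-G_u)$, up to an error of at most $\iota_s$.

We use two pointwise facts on $\mathcal G\cap\{Y_1=u\}$:
$$j,k\in Z,\ \ z_k-z_j\ge\Lambda\ \Longrightarrow\ p_k\ge p_j,\tag{17}$$
$$p_k\le p_u\ \Longrightarrow\ g_k\ge-3g_u,\qquad\quad\max_{j}p_j\le p_u\ \Longrightarrow\ g_k\le0\quad(k\ne u).\tag{18}$$
Fact (17) follows from Lemma 1(b). For the first part of (18), use $p_k^2\le\min\{p_u,r\}^2\le2p_ur^2$ and $p_kp_ur\le p_ur^2$. For the second, use $Q\le p_ur$.

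**Step 1: $y_k\le C\log\Gamma-\chi_s/2$.** Put
$$\tilde y_k=y_k+\chi_s/2-\sum_{j<s}\iota_j.$$
Then $y_k\le\tilde y_k+1$, and each step satisfies
$$\tilde y_k^+-\tilde y_k\le\eta_s(G_k-G_u/2),\qquad|\tilde y_k^+-\tilde y_k|\le3.\tag{19}$$
It suffices to show that $\tilde y_k\le C\log\Gamma$.

If $K=2$, then $g_k\le0$ always, so $\tilde y_k$ never increases.

If $\lambda_0=\Lambda+1$, then all $\tilde y_k\le-\Lambda-1$ initially. While this holds, (17) and (18) give $g_k\le0$ for all $k\neq u$. So it continues to hold.

In the remaining case $\lambda_0=0$. Set
$$J=\min\{M,\lceil10e^4/\delta\rceil\},\qquad\ell_i=(\Lambda+6)\max\{J-i,0\},$$
and define the potential
$$\Pi(\tilde y)=\max_{\mathcal A\subseteq[M]\setminus\{u\}}\Big(\sum_{k\in\mathcal A}\tilde y_k-\sum_{i=1}^{|\mathcal A|}\ell_i\Big).$$
Initially $\Pi=0$. We claim that $\Pi$ never increases.

Let $\mathcal A$ be a maximizer at the *new* point $\tilde y^+$. Put $i=|\mathcal A|$ and $\mathcal B=[M]\setminus(\mathcal A\cup\{u\})$. If $i=0$ there is nothing to prove. Otherwise, removing or adding one element shows that $\tilde y_k^+\ge\ell_i$ on $\mathcal A$ and $\tilde y_j^+\le\ell_{i+1}$ on $\mathcal B$.

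- Suppose $i<J$. By (19), the old point has $y_k-y_j\ge\Lambda$ for all $k\in\mathcal A$ and $j\in\mathcal B$. Then (3) and (17) give $\sum_{\mathcal A}g_k\le0$.
- Suppose $i\ge J$. Then $J<M$, so $J\ge10e^4/\delta$. The old point has $y_j\le4$ on $\mathcal B$, so Lemma 1(b) gives $p_j\le Jp_u/2$ there. By (3),
$$\sum_{\mathcal A}g_k\le r\sum_{\mathcal B}p_j^2\le\tfrac J2p_ur^2\le\tfrac i2g_u.$$

In both cases $\sum_{\mathcal A}(G_k-G_u/2)\le0$. By (19), $\Pi(\tilde y^+)\le\Pi(\tilde y)$, as claimed. Taking singletons in the definition of $\Pi$ gives $\tilde y_k\le\ell_1\le Cm\log(2/\delta)\le C\log\Gamma$.

**Step 2: $y_k\ge-\Lambda-2-4\chi_s$.** Initially $y_k\ge-\Lambda-1$. A step that starts above $-\Lambda$ ends above $-\Lambda-1-\iota_s$. By (17) and (18), a step that starts at or below $-\Lambda$ lowers $y_k$ by at most $4\eta_sG_u+\iota_s$. Summing from the last step of the first kind, or from the start, proves the claim.

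**Step 3: burn-in.** By Step 1, there is $\chi_*=C\log\Gamma$ such that $\chi_s\ge\chi_*$ implies $y_k\le-\Lambda-\alpha_-^{-1}\log K$ for all $k\ne u$. In that case $\phi_u\le1/5$ for all $Z\ni u$ and all $t$.

Let $s_1$ be the first index with $\chi_s\ge\chi_*$. For $s\le\min\{s_1,n\}$ we have $\chi_s\le\chi_*+1$. Steps 1 and 2 then give $|y_k|\le C\log\Gamma$. Since $K\ge2$, it follows that $\Gamma^{-C}\le\phi_u\le\Gamma^C$.

For these $s$ we therefore have $F_u\ge\Gamma^{-C}/M$, and $g_u\ge p_ur^2\ge\Gamma^{-C}$ on $\mathcal G$. By Lemma 2 and (8), $G_u\ge\Gamma^{-C}/M$ at each such controlled step with $\tau_s\ge CT$. As $\chi_s\le\chi_*+1$, this forces $\tau_s\le\Gamma^CM$ for all $s\le\min\{s_1,n\}$.

**Step 4: the rate.** For $s_1\le s<n$ we have $r\le p_u$ on $\mathcal G$, so $g_u\asymp r^2$. By (8) and Lemma 2, $G_u\lesssim F_u$, and $G_u\asymp F_u$ once $\tau_s\ge CT$.

By (18), every $y_k$ changes by an amount in $[-4\eta_sG_u-\iota_s,\ -\eta_sG_u+\iota_s]$. The truncation in the definition of $F_u$ is inactive, so
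$$e^{-8\eta_sG_u-2\iota_s}\le F_u^+/F_u\le e^{-2\alpha_-\eta_sG_u+2\iota_s}.$$
Using $\eta_sG_u\le1$, we obtain
$$e^{-2\iota_s}\Big(\frac1{F_u}+c\eta_s1\{\tau_s\ge CT\}\Big)\le\frac1{F_u^+}\le e^{2\iota_s}\Big(\frac1{F_u}+C\eta_s\Big).$$
Iterate from $s_1$, using $\sum_s\iota_s\le1$ and Step 3. This gives
$$c(\tau_s-\Gamma^CM)\le1/F_u(s)\le C(\tau_s+\Gamma^CM).$$
The lemma follows with $\tau_*=\Gamma^{C+1}M$. ∎

### C.4 Proof of Lemma 4

For $i\ge2$, split $\zeta_i=\zeta_i^\parallel+\zeta_i^\perp$ along and orthogonal to $q$. If $q=0$, use any fixed direction. Let $\mathcal R_1$ be the sum of the first two terms of (14). Define
$$\mathcal R_0=\mathcal R_1-\sum_{i\ge2}\hat w_i\zeta_i^\parallel,\qquad\Upsilon^2=\|\mathcal R_0\|^2+\sum_{i\ge2}\hat w_i^2,\qquad\varrho^2=\sum_{i\ge2}\|\zeta_i^\parallel\|^21\{\|\zeta_i^\parallel\|>\gamma\}.$$

Under $\bar{\mathbb E}$, the $\zeta_i^\perp$ are centered and independent of each other, of the weights and of $\mathcal R_0$. Hence
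$$\bar{\mathbb E}\|\mathcal R\|^2=\bar{\mathbb E}\|\mathcal R_0\|^2+\sigma^2(1-1/d)\,\bar{\mathbb E}\sum_{i\ge2}\hat w_i^2\gtrsim\bar{\mathbb E}\Upsilon^2.$$
Each $\zeta_i^\parallel$ is a one-dimensional Gaussian of variance $\sigma^2/d$. The lower bound on $\gamma$ thus gives $\bar{\mathbb E}\varrho^2\le1/4$.

The $\hat w_i$ share a sign, so $\|\mathcal R_1\|\le\gamma|\psi|+(1+\varrho)\Upsilon$. On $\mathcal H$,
$$|\langle\mathcal R_1,e_u\rangle-a\psi'|\le\gamma|\psi-v^*|,\qquad\big|\langle\mathcal R_1,\zeta_1\rangle-(\psi-v^*)\|\zeta_1\|^2\big|\le2\gamma|\psi|.$$
Combine these bounds with $|\psi|\le|\psi-v^*|+C$ to get
$$|\psi-v^*|+|\psi'|\lesssim(1+\varrho)\Upsilon+\gamma+\gamma|\psi-v^*|.$$
Since $\gamma\le c$, the last term can be absorbed into the left side. ∎
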